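# HOW MANY EIGENVALUES CAN HAVE A SMALL ARNOLDI CONVERGENCE FACTOR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bounds on the distance from an eigenvector to a Krylov subspace of dimension $m$ involve a min-max factor $\epsilon_j^{(m)}$, one for each eigenvalue. This paper asks how many of these factors can be small for the same matrix. Two answers are given for arbitrary complex spectra. The first is a sharp sum rule, which implies that at most $1+(m-1)(1+\delta)/(1-\delta)$ factors are $\le\delta<1$. The second is that, for $m\ge3$ and $0<\tau\le1$, the largest possible number of factors $\le1-\tau$ is $m\sqrt{\tau^{-1}\log(e/\tau)}$, up to absolute constants.

## 1. Introduction

Convergence bounds for the Arnoldi process are stated for one eigenvalue at a time. An eigenvalue $\lambda_j$ is selected, and the distance from its eigenvector to the Krylov subspace is estimated by a multiple of

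$$\epsilon_j^{(m)}=\min_{\substack{p\in\mathbb P_{m-1}\\ p(\lambda_j)=1}}\ \max_{i\ne j}|p(\lambda_i)|, \tag{1.1}$$

where $\mathbb P_k$ is the space of complex polynomials of degree at most $k$; see [17]. Bellalij, Saad and Sadok [3] refined this estimate by optimizing over the initial vector, which led them to the quantity $\eta_j^{(m)}=\epsilon_j^{(m)}/(1+\epsilon_j^{(m)})$. Their formula for step $N-1$, where $N$ is the order of the matrix, has a curious consequence: the numbers $\eta_1^{(N-1)},\dots,\eta_N^{(N-1)}$ always add up to one. At that step, a better bound for one eigenvalue is paid for by the others. It is natural to ask what remains of this at earlier steps. *For how many eigenvalues of one matrix can (1.1) lie below a given threshold?*

We have not found this question in the literature. Kuijlaars [13] determines which eigenvalues the Lanczos method finds, for real spectra with a limiting distribution. Estimates of (1.1) for complex spectra, such as the recent ones in [7], assume something about the position of the target relative to the other eigenvalues. Closer in spirit is the theorem of Olevskii and Ulanovskii [14], which bounds the density of a real sequence on which band-limited functions approximate all delta functions in $\ell^2$. They show that no such bound holds for $\ell^\infty$ in their setting, and $\ell^\infty$ is the norm in (1.1).

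We approach the question in two ways. The first uses a Krylov projector for a special initial vector. For $N>m$ it gives

$$\sum_j\frac{1-\epsilon_j^{(m)}}{1+\epsilon_j^{(m)}}\le m-1,$$

where one term must be left out if $N-m$ is even. The second is needed for thresholds $1-\tau$ close to one. It shows that, for $m\ge3$, the largest possible count has the order of $m\psi(\tau)$, where

$$\psi(\tau)=\sqrt{\frac{\log(e/\tau)}{\tau}},\qquad 0<\tau\le1 .$$

The logarithm does not appear for $m=2$ or for real spectra, but in general it is necessary.

The second approach is related to norming sets, that is, finite subsets of a compact set on which every polynomial of degree $k$ attains the fraction $1-\tau$ of its maximum modulus. On an interval, $O(k/\sqrt\tau)$ Chebyshev points suffice [10]. For fixed $\tau$, Fekete points give $O(k\log k)$ points on any compact planar set [4], and $O(k)$ points suffice on uniformly perfect real sets [16] and on quasicircles [15]. Our question requires the dependence on $\tau$, and we determine its exact order, uniformly over all compact planar sets, for $k\ge2$.

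Throughout, $\|p\|_\Omega=\max_{z\in\Omega}|p(z)|$, and $D(z,r)$ is an open disk. The letters $c,C$ denote positive absolute constants which may change from line to line, and $C(b)$ depends only on $b$.

## 2. Background

Let $A$ be a matrix of order $N\ge2$ with distinct eigenvalues $\Lambda=\{\lambda_1,\dots,\lambda_N\}$ and unit eigenvectors $u_1,\dots,u_N$. Let $\mathcal P_m$ be the orthogonal projector onto
$$\mathbb K_m(A,v)=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}.$$
We call the numbers (1.1) *factors*, and consider them for $m\ge2$.

### 2.1. Convergence factors

The factors lie in $[0,1]$ and depend only on $\Lambda$. They do not increase when $m$ grows or when other eigenvalues are deleted. If $v=\sum_i\alpha_iu_i$ and $\alpha_j\ne0$, then [3, Theorem 5.5]

$$\|(I-\mathcal P_m)u_j\|_2\le\frac{\|\alpha\|_1}{|\alpha_j|}\,\eta_j^{(m)},$$

and $\|\alpha\|_1$ can be replaced by $\|\alpha\|_2$ if $A$ is normal. In the normal case $\epsilon_j^{(m)}$ is exactly the largest value of $\tan\angle(u_j,\mathbb K_m)/\tan\angle(u_j,v)$ over $v$, because the max-min and min-max problems have the same value [11, 12]. For any $A$, it is also the best convergence ratio towards $u_j$ available to the power method applied to a filter $p(A)$ with $p\in\mathbb P_{m-1}$.

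### 2.2. The counting problem

For $0\le\delta<1$ define

$$M_m(\delta)=\sup_\Lambda\ \#\{j:\epsilon_j^{(m)}\le\delta\},$$

where $\Lambda$ ranges over finite spectra of all sizes. Interpolation on $m$ points shows that $M_m(\delta)\ge m$.

A rank argument alone does not give a bound proportional to $m$. Indeed, for fixed $\delta>0$ there are matrices of rank at most $m$ and of order exponential in $m$, with unit diagonal and all other entries at most $\delta$ in modulus; see [1]. The structure of polynomials must therefore be used.

**Example 1.** Let $m=2$. If $\epsilon_j^{(2)}\le\delta$, an affine map takes $\lambda_j$ to $1$ and the other eigenvalues into the disk $|z|\le\delta$. Thus $\lambda_j$ is a vertex of the convex hull of $\Lambda$, with exterior angle at least $2\arccos\delta$. The exterior angles add up to $2\pi$. Conversely, for the $n$th roots of unity the polynomial $(1+z/\lambda_j)/2$ gives $\epsilon_j^{(2)}\le\cos(\pi/n)$. Hence
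$$M_2(\delta)=\lfloor\pi/\arccos\delta\rfloor ,$$
and $M_2(1-\tau)$ has the order of $\tau^{-1/2}$.

## 3. Analysis in terms of projectors

Let $\chi(z)=\prod_i(z-\lambda_i)$ and $w_i=1/\chi'(\lambda_i)$. For $m=N-1$, the formula in [3, Theorem 5.5] can be written as $\eta_j^{(N-1)}=|w_j|/\sum_i|w_i|$. The same weights thus serve for every $j$, which suggests using them at the other steps too. They are also the weights in the duality of orthogonal polynomials on a finite set [5].

Since only $\Lambda$ matters, we may take the $u_i$ orthonormal. We choose the initial vector
$$v_*=\sum_i|w_i|^{1/2}u_i .$$

**LEMMA 3.1.** *Let $s\ge1$ be an integer with $2s\le N-m+1$, and let $\mathcal P_s$ be the orthogonal projector onto $\mathbb K_s(A,v_*)$. Then $\|\mathcal P_su_j\|_2^2\le\eta_j^{(m)}$ for every $j$.*

*Proof.* The sum $\sum_iw_iq(\lambda_i)$ is a divided difference of order $N-1$, so it vanishes for $q\in\mathbb P_{N-2}$. Apply this to $q=pr^2$, where $p$ is optimal in (1.1) and $r\in\mathbb P_{s-1}$. We obtain

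$$|w_j||r(\lambda_j)|^2\le\epsilon_j^{(m)}\sum_{i\ne j}|w_i||r(\lambda_i)|^2 .$$

For $x=r(A)v_*$ this reads $|u_j^Hx|^2\le\epsilon_j^{(m)}(\|x\|_2^2-|u_j^Hx|^2)$, that is, $|u_j^Hx|^2\le\eta_j^{(m)}\|x\|_2^2$. Now maximize over unit vectors $x\in\mathbb K_s(A,v_*)$. □

The projector does not depend on $j$, so we can take its trace.

**THEOREM 3.2.** *Let $N>m$. If $N-m$ is odd, then*

$$\sum_{j=1}^N\frac{1-\epsilon_j^{(m)}}{1+\epsilon_j^{(m)}}\le m-1. \tag{3.1}$$

*If $N-m$ is even, (3.1) holds with any one term omitted. Consequently,*

$$M_m(\delta)\le1+(m-1)\frac{1+\delta}{1-\delta},\qquad 0\le\delta<1. \tag{3.2}$$

*Proof.* In the odd case take $2s=N-m+1$. No component of $v_*$ vanishes, so $\mathcal P_s$ has trace $s$, and the lemma gives $\sum_j\eta_j^{(m)}\ge s$. The left side of (3.1) equals $\sum_j(1-2\eta_j^{(m)})$, which is at most $N-2s=m-1$. In the even case, delete one eigenvalue. This does not decrease the other terms, and the odd case applies.

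For (3.2), delete all eigenvalues whose factor exceeds $\delta$, and suppose that $n$ remain. If $n\le m$ there is nothing to prove. Otherwise $(n-1)(1-\delta)/(1+\delta)\le m-1$. □

The constant in (3.1) cannot be lowered for any $N>m$. To see this, fix $m-1$ eigenvalues and let all the others tend to one further point. The factors of the fixed eigenvalues then tend to zero.

It is less obvious that (3.1) can be sharp when all the factors are alike. For this we need a way of replicating a spectrum.

**LEMMA 3.3.** *Let $Z$ be a finite subset of the closed unit disk and let $k\ge1$. Suppose that for each $z\in Z$ there is $q_z\in\mathbb P_k$ such that $q_z(z)=1$, $|q_z|\le\delta$ on $Z\setminus\{z\}$, and the coefficient of degree $k$ has modulus at most $\delta$. Then for every integer $L\ge1$ and every $\delta'>\delta$ there is a spectrum of $L|Z|$ points with $\epsilon_j^{(Lk+1)}\le\delta'$ for all $j$.*

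*Proof.* Let $\omega(x)=\prod_{l=1}^L(x-l)$. For small $t>0$ take the points
$$x_{l,\zeta}=l+t\zeta/\omega'(l),\qquad 1\le l\le L,\quad\zeta\in Z .$$
For the target $x_{l,z}$, put $y=\omega'(l)(x-l)/t$ and

$$p(x)=q_z(y)\left(\frac{\omega(x)}{\omega'(l)(x-l)}\right)^k=\frac{q_z(y)}{y^k}\left(\frac{\omega(x)}t\right)^k .$$

This is a polynomial of degree at most $Lk$. Let $t\to0$. The first expression shows that $p(x_{l,\zeta})\to q_z(\zeta)$. At $x_{l',\zeta}$ with $l'\ne l$ we have $y\to\infty$ and $\omega(x)/t\to\zeta$, so the second expression has a limit of modulus at most $\delta$. It remains to divide $p$ by $p(x_{l,z})$, which tends to one. □

**THEOREM 3.4.** *Let $n\ge3$ and $L\ge1$ be integers, $N=nL$ and $m=(n-2)L+1$. Then*

$$\inf_{|\Lambda|=N}\ \max_j\epsilon_j^{(m)}=\frac1{n-1}.$$

*Proof.* Since $N-m=2L-1$ is odd, (3.1) shows that $\delta=\max_j\epsilon_j^{(m)}$ satisfies $(1-\delta)/(1+\delta)\le(n-2)/n$. Hence $\delta\ge1/(n-1)$.

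Conversely, let $Z$ be the set of $n$th roots of unity and put
$$q_z(x)=\frac1{n-1}\sum_{\nu=0}^{n-2}(x/z)^\nu .$$
Then $q_z(z)=1$. The leading coefficient and the values at the other roots all have modulus $1/(n-1)$. Apply Lemma 3.3 with $k=n-2$. □

For instance, if $\delta$ is slightly larger than $1/2$, then $M_m(\delta)$ is $3m-3$ or $3m-2$.

## 4. Analysis in terms of norming sets

For $\delta=1-\tau$, the bound (3.2) has the order of $m/\tau$, while Example 1 suggests $m/\sqrt\tau$. Neither is the true order.

**THEOREM 4.1.** *There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $0<\tau\le1$,*

$$c\,m\,\psi(\tau)\le M_m(1-\tau)\le C\,m\,\psi(\tau). \tag{4.1}$$

The lower bound comes from an explicit spectrum, given in Appendix 2. The upper bound follows from a stronger statement.

**THEOREM 4.2.** *Let $k\ge1$ and $0<\tau\le1$, and let $\Omega\subset\mathbb C$ be a compact set with more than $k$ points. There is $S\subset\Omega$ with $|S|\le Ck\psi(\tau)$ such that*

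$$\|p\|_S>(1-\tau)\|p\|_\Omega\qquad\text{for all nonzero }p\in\mathbb P_k. \tag{4.2}$$

Indeed, take $\Omega=\Lambda$ and $k=m-1$, the case $N\le k$ being trivial. If $\lambda_j\notin S$ and $p(\lambda_j)=1$, then $\max_{i\ne j}|p(\lambda_i)|\ge\|p\|_S>1-\tau$. So $S$ contains every eigenvalue with $\epsilon_j^{(m)}\le1-\tau$. By the same argument, the lower bound in (4.1) shows that the order $k\psi(\tau)$ in Theorem 4.2 is optimal for every $k\ge2$.

We prove Theorem 4.2 by cutting $\Omega$ into $O(k)$ pieces on which the degree no longer matters, and then treating each piece separately.

### 4.1. The potential theory viewpoint

We will use Ancona's Hardy inequality [2]: if $G\ne\mathbb C$ is a simply connected planar domain and $F\in H_0^1(G)$ is real, then

$$\int_G\frac{F^2}{\operatorname{dist}(\cdot,\partial G)^2}\le16\int_G|\nabla F|^2. \tag{4.3}$$

**LEMMA 4.3.** *Let $\Omega$ and $k$ be as in Theorem 4.2. Then $\Omega$ is a union of at most $Ck$ compact sets $E$, each having a number $R>0$ such that $\operatorname{diam}E\le R/2$ and*
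$$|p|\le e\|p\|_\Omega\ \text{ on }D(z,R)\qquad\text{for all }z\in E,\ p\in\mathbb P_k .$$

*Proof.* Define
$$\Phi(z)=\log\max\{|p(z)|:\ p\in\mathbb P_k,\ \|p\|_\Omega\le1\}.$$
Thus $e^{-\Phi(z)}$ is the factor of a target $z$ against the set $\Omega$. The polynomials in this maximum form a compact family containing $1$. Hence $\Phi$ is nonnegative, locally Lipschitz and subharmonic, and it vanishes on $\Omega$. Also $\Phi(z)=k\log|z|+O(1)$ at infinity, so the measure $\Delta\Phi$ has mass $2\pi k$.

The open set $G=\{\Phi<1\}$ is bounded, and its components are simply connected by the maximum principle. The function $F=\max(1-\Phi,0)$ is Lipschitz and vanishes off $G$. Integration by parts gives
$$\int|\nabla F|^2=-\int\nabla F\cdot\nabla\Phi=\int F\,d(\Delta\Phi)\le2\pi k .$$
Let $r(z)=\operatorname{dist}(z,\mathbb C\setminus G)$. Applying (4.3) on each component, we get

$$\int_GF^2/r^2\le32\pi k. \tag{4.4}$$

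Choose $z_1,z_2,\dots$ successively, and write $r_i=r(z_i)$. The point $z_i$ maximizes $r$ on $\Omega\setminus\bigcup_{l<i}D(z_l,r_l/5)$, as long as this set is nonempty. The $r_i$ do not increase, so the disks $D(z_i,r_i/10)$ are disjoint.

If $\|p\|_\Omega\le1$, then $|p(z_i)|\le1$ and $|p|\le e$ on $D(z_i,r_i)$. Cauchy's estimates give $|p|\le1+e/9<\sqrt e$ on $D(z_i,r_i/10)$. On that disk we therefore have $F\ge1/2$ and $r\le11r_i/10$, so it contributes at least $\pi/484$ to (4.4). The selection thus ends after at most $Ck$ steps. The sets $E=\Omega\cap\overline{D(z_i,r_i/5)}$, with $R=4r_i/5$, have the required properties. □

### 4.2. The local viewpoint

On one piece we retain only the bounds on the Taylor coefficients. A *$\tau$-chain* is a finite sequence of pairs $(z_j,f_j)$, with $f_j(\zeta)=\sum_{\nu\ge1}a_{j,\nu}\zeta^\nu$, such that:

1. the points $z_j$ form a set of diameter at most $1/2$;
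2. $|a_{j,\nu}|\le1$ for all $j,\nu$, and $|a_{j,1}|$ does not increase with $j$;
3. $\operatorname{Re}f_j(z_l-z_j)\le0$ for all $l$, and $\operatorname{Re}f_j(z_l-z_j)\le-\tau$ for $l<j$.

**LEMMA 4.4.** *For $0<\tau\le1$, a $\tau$-chain has at most $C\psi(\tau)$ terms.*

This lemma is proved in Appendix 1.

*Proof of Theorem 4.2.* Fix $E$ and $R$ from Lemma 4.3. The pairs $(z,p)\in E\times\mathbb P_k$ with $p(z)=1=\|p\|_\Omega$ form a compact set. Having chosen $z_1,\dots,z_{j-1}$, consider those pairs for which
$$|p(z_l)|\le1-\tau\qquad\text{for all }l<j .$$
If there are none, stop. Otherwise let $(z_j,p_j)$ be one that maximizes $|p'(z)|$, and put

$$f_j(\zeta)=\big(p_j(z_j+R\zeta)-1\big)/e. \tag{4.5}$$

By Cauchy's estimates, the coefficients of $f_j$ have modulus at most one. The set of eligible pairs shrinks, so $|f_j'(0)|$ does not increase. Hence the pairs $(z_j/R,f_j)$ form a $(\tau/e)$-chain, and the process stops after at most $C\psi(\tau)$ steps.

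Let $S$ consist of the points selected in all the pieces. A nonzero $p\in\mathbb P_k$ can be scaled so that $p(z)=1=\|p\|_\Omega$ at a point $z$ of some piece. Since the process for that piece has stopped, $|p|>1-\tau$ at one of its selected points. □

### 4.3. Consequences

The upper bound can be restated for individual factors.

**COROLLARY 4.5.** *Label the eigenvalues so that $\epsilon_1^{(m)}\le\dots\le\epsilon_N^{(m)}$. Then, for $2\le m\le n\le N$,*

$$\epsilon_n^{(m)}\ge1-C\left(\frac mn\right)^2\log\frac{en}m .$$

*Proof.* Let $\tau=1-\epsilon_n^{(m)}$. We may assume that $\tau>(m/n)^2$. Theorem 4.2 gives $n\le Cm\psi(\tau)$, that is, $\tau\le C(m/n)^2\log(e/\tau)$. Finally, $\log(e/\tau)\le2\log(en/m)$. □

Thus, when $N$ is much larger than $m$, at least half of the eigenvalues have factors $1-O((m/N)^2\log(N/m))$, wherever the spectrum lies. No fixed filter of degree less than $m$ gives the power method a better convergence ratio for them.

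**Example 2.** Let $\Lambda$ be real, with $N\ge m$. In one piece $E$, take three eigenvalues with factors at most $1-\tau$, lying in an interval of length $hR$ with $h\le1/2$. Form (4.5) from the optimal polynomial of the middle one. Its linear coefficient $a$ satisfies $\zeta\operatorname{Re}a\le2h^2-\tau/e$ for one positive and one negative $\zeta$. Hence $2h^2\ge\tau/e$, and at most $Cm/\sqrt\tau$ eigenvalues have factors $\le1-\tau$. The logarithm in (4.1) therefore requires complex eigenvalues.

## 5. Conclusion

The convergence factors of different eigenvalues constrain one another, without any assumption on the location of the spectrum. The sum rule gives the best possible trade-off at the thresholds $1/2,1/3,\dots$, in the sense of Theorem 3.4. Theorem 4.1 gives the order of the largest count at every threshold, for $m\ge3$. These results have two limitations. They concern the min-max factors, so they do not prevent faster convergence from a favorable initial vector. Also, we have not determined the best constants in (4.1).

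## Appendix 1: Proof of Lemma 4.4

Write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$. The proof rests on two geometric lemmas. The first is the familiar principle that a set with an empty sector at each of its points is one-dimensional.

**LEMMA 5.1.** *Let $Z$ be a finite set of diameter at most $1/2$, and let $0\le r_1\le1$ and $r_2>0$. Suppose that each $z\in Z$ has an interval $I_z$ of length $\pi/12$ such that $z+te^{\mathrm i\theta}\notin Z$ for $\theta\in I_z$ and $r_1<t\le r_2$.*

*(a) If $r_1>0$, then $Z$ splits into at most $C(r_2)/r_1$ sets of diameter at most $r_1$.*

*(b) If $r_1=0$, the points of $Z$ are the vertices of a polygonal path of length at most $C(r_2)$.*

*Proof.* Modulo $2\pi$, each $I_z$ contains one of the 48 intervals $[l\pi/24,(l+1)\pi/24]$. Split $Z$ into $C(r_2)$ parts of diameter at most $r_2$, on each of which this interval is the same. In one part, let $\xi$ be a unit vector perpendicular to the middle direction of the interval. If two of its points satisfy $|z-w|>r_1$, neither $z-w$ nor $w-z$ has its argument in the interval. Hence
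$$|\langle z-w,\xi\rangle|\ge\sin(\pi/48)\,|z-w| .$$
For (a), cut each part into strips on which $\langle z,\xi\rangle$ varies by at most $r_1\sin(\pi/48)$. For (b), order each part by $\langle z,\xi\rangle$ and join the resulting paths. □

The second lemma is where the logarithm arises. Its proof moves each point outward along a normal direction, as in the approximation of convex bodies [8, 9]. Here the distance moved varies from point to point.

**LEMMA 5.2.** *Let $0<\tau\le1$ and $B\ge1$. Let $z_1,\dots,z_n$ be, in some order, the vertices of a polygonal path of length at most $B$. Suppose that $1\ge|g_1|\ge\dots\ge|g_n|$ and*

$$|z_l-z_j|^2-\langle g_j,z_l-z_j\rangle\ge\begin{cases}0&\text{for all }l,\\ \tau&\text{for }l<j.\end{cases} \tag{5.1}$$

*Then $n\le CB\psi(\tau)$.*

*Proof.* Passing to a subsequence preserves the hypotheses. At the cost of a factor four, we may therefore assume that all $g_j$ lie in one closed quadrant.

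Put $h=\sqrt\tau/4$. Let $J$ be the set of indices $j$ for which an edge of length at most $h$ joins $z_j$ to some $z_i$ with $i<j$. Fix one such edge for each $j\in J$, and call its length $d_j$. These edges are distinct, and each vertex meets at most two edges of the path. Thus

$$n-1\le B/h+2|J|,\qquad\sum_{j\in J}d_j\le B. \tag{5.2}$$

We attach a parallelogram to each $j\in J$. With $i$ as above, write
$$w=z_i-z_j,\qquad d=|w|=d_j,\qquad\gamma=|g_j| .$$
By (5.1), $\langle g_j,w\rangle\le d^2-\tau\le-15h^2$, so $\gamma\ge15h$. Put $g=\gamma g_i/|g_i|$ and $\sigma=|g-g_j|$. Since $\gamma\le|g_i|$, the first inequality of (5.1) at $z_i$ remains true with $g$ in place of $g_i$. In particular $\langle g,w\rangle\ge-d^2$, and so

$$\sigma d\ge\langle g-g_j,w\rangle\ge\tau-2d^2\ge7\tau/8\ge14d^2. \tag{5.3}$$

Set $x_1=z_j+g_j/2$ and $x_2=z_i+g/2$. Then $x_2-x_1=(g-g_j)/2+w$ has modulus at most $\sigma$. Define

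$$T_j=\left\{z_j+\alpha(x_1-z_j)+\beta(x_2-z_j):\ \tfrac12\le\alpha\le\tfrac34,\ \ 0\le\beta\le\frac\tau{16\sigma d}\right\}.$$

By (5.3) we have $\beta\le1/14$. Thus $T_j$ lies in the triangle with vertices $z_j,x_1,x_2$, and hence within distance $\gamma$ of $z_j$.

*The sets $T_j$ are disjoint.* Consider the affine functions
$$H_{jl}(x)=|x-z_l|^2-|x-z_j|^2 .$$
We have $H_{jl}(z_j)\ge0$, and $H_{jl}(x_1)$ is the left side of (5.1). Likewise $H_{il}(x_2)\ge0$. The gradient of $H_{ji}$ has length $2d$, so
$$H_{jl}(x_2)=H_{il}(x_2)+H_{ji}(x_2)\ge H_{ji}(x_1)-2d|x_2-x_1|\ge-2\sigma d .$$
On $T_j$ it follows that $H_{jl}\ge-\tau/8$ for all $l$, and $H_{jl}\ge3\tau/8$ for $l<j$. Since $H_{jl}=-H_{lj}$, the sets $T_j$ and $T_l$ cannot meet when $l<j$.

*Their areas are large.* The vectors $g$ and $g_j$ have equal length and make an angle of at most $\pi/2$. The component of $x_2-x_1$ perpendicular to $g_j$ therefore has length at least $\sigma/(2\sqrt2)-\sigma/14\ge\sigma/4$. Consequently
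$$\operatorname{area}T_j\ge\frac14\cdot\frac\tau{16\sigma d}\cdot\frac\gamma2\cdot\frac\sigma4=\frac{|g_j|\,\tau}{512\,d_j}.$$

Now let $r\le1$, and consider the $j\in J$ with $r/2<|g_j|\le r$. Their parallelograms lie in the $r$-neighborhood of the path, which has area at most $CBr$. The sum of $1/d_j$ over these indices is thus at most $CB/\tau$. Since $\sqrt\tau\le|g_j|\le1$ on $J$, at most $C\log(e/\tau)$ dyadic values of $r$ are needed. By the Cauchy–Schwarz inequality,
$$|J|^2\le\Big(\sum_{j\in J}d_j\Big)\Big(\sum_{j\in J}\frac1{d_j}\Big)\le CB^2\,\frac{\log(e/\tau)}\tau .$$
Together with (5.2), this proves the lemma. □

*Proof of Lemma 4.4.* Let $\mathcal N(\tau)$ be the largest length of a $\tau$-chain. Since $|f_j(\zeta)|\le2|\zeta|$ for $|\zeta|\le1/2$, the points of a chain are at least $\tau/2$ apart. So $\mathcal N$ is finite and nonincreasing, and $\mathcal N(\tau)=1$ for $\tau>1$. Every subsequence of a chain is a chain.

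We sort the terms by their dominant Taylor coefficient and rescale, an idea also used for critical sets of harmonic functions [6]. Absolute constants $\rho_5,\rho_4,\rho_3>0$ will be chosen in this order, subject to
$$\rho_5\le1/2,\qquad\rho_4\le\rho_5^5,\qquad\rho_3\le\rho_4^5 .$$
For $s=3,4,5$, call $j$ *$s$-flat* if $|a_{j,\nu}|\le\rho_s^{s-\nu}$ for all $\nu<s$. Suppose that a set of $s$-flat indices has its points in a set of diameter at most $\rho_s/2$. Then the pairs
$$\big(z_j/\rho_s,\ \rho_s^{-s}f_j(\rho_s\,\cdot)\big)$$
form a $(\tau\rho_s^{-s})$-chain, so there are at most $\mathcal N(\tau\rho_s^{-s})$ such indices. Every index falls under at least one of the following cases.

**Case 1: $j$ is 5-flat.** These points split into at most $n_5=C\rho_5^{-2}$ sets of diameter at most $\rho_5/2$. Their number is at most $n_5\mathcal N(\tau\rho_5^{-5})$.

**Case 2: $j$ is $s$-flat but not $(s+1)$-flat, where $s=3$ or $4$.** Put $b=\rho_{s+1}$. For $\nu<s$ we have $|a_{j,\nu}|\le\rho_s\le b^{s+1-\nu}$, so necessarily $|a_{j,s}|>b$. On an interval of angles of length $2\pi/(3s)\ge\pi/12$ we have $\operatorname{Re}(a_{j,s}e^{\mathrm is\theta})\ge b/2$. For these angles and $16\rho_s/b<t\le b/16$, summing the lower and the higher terms gives

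$$\operatorname{Re}f_j(te^{\mathrm i\theta})\ge t^s\left(\frac b2-\frac{2\rho_s}t-2t\right)>0 .$$

Hence $z_j+te^{\mathrm i\theta}$ is not a point of the chain. Apply Lemma 5.1(a) with $r_1=16\rho_s/b$ and $r_2=b/16$, and subdivide each resulting set into $C(b)$ smaller ones. This splits the points into at most $n_s=C(\rho_{s+1})/\rho_s$ sets of diameter at most $\rho_s/2$. Their number is at most $n_s\mathcal N(\tau\rho_s^{-s})$.

**Case 3: $j$ is not 3-flat.** Put $b=\rho_3^2$, so that $\max(|a_{j,1}|,|a_{j,2}|)>b$. Write $a_{j,\nu}=|a_{j,\nu}|e^{\mathrm i\alpha_\nu}$. Choose $\theta_0$ with $2\theta_0+\alpha_2\in2\pi\mathbb Z$ and $|\theta_0+\alpha_1|\le\pi/2$. Move from $\theta_0$ in the direction of $-\alpha_1$ (in either direction if they coincide), by any amount between $\pi/12$ and $\pi/6$. On the resulting interval of angles,
$$\cos(\theta+\alpha_1)\ge\cos(5\pi/12)>1/4,\qquad\cos(2\theta+\alpha_2)\ge1/2 .$$
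Therefore $\operatorname{Re}f_j(te^{\mathrm i\theta})\ge bt^2/4-2t^3>0$ for $0<t\le b/16$. By Lemma 5.1(b), these points lie on a path of length at most $C(\rho_3)$.

Moreover, $\operatorname{Re}(a_{j,1}\zeta)\le\operatorname{Re}f_j(\zeta)+2|\zeta|^2$ for $|\zeta|\le1/2$. So (5.1) holds with $g_j=\overline{a_{j,1}}/2$ and with $\tau/2$ in place of $\tau$. By Lemma 5.2, there are at most $C(\rho_3)\psi(\tau)$ indices in this case.

Adding the three cases, we obtain

$$\mathcal N(\tau)\le C(\rho_3)\psi(\tau)+\sum_{s=3}^5n_s\,\mathcal N(\tau\rho_s^{-s}),\qquad0<\tau\le1. \tag{5.4}$$

For $s=5,4,3$, the products $n_s\rho_s^{s/2}$ equal $C\rho_5^{1/2}$, $C(\rho_5)\rho_4$ and $C(\rho_4)\rho_3^{1/2}$. Choose $\rho_5,\rho_4,\rho_3$ successively so that each product is at most $1/4$.

Fix $0<\tau_0\le1$, and let $Q$ be the supremum of $\mathcal N/\psi$ on $[\tau_0,1]$, which is finite. For $\tau$ in this interval,
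$$\mathcal N(\tau\rho_s^{-s})\le1+Q\rho_s^{s/2}\psi(\tau),$$
where the first term covers the case $\tau\rho_s^{-s}>1$. Since $\psi\ge1$, (5.4) gives $Q\le C+3Q/4$. Thus $Q\le4C$, independently of $\tau_0$. □

## Appendix 2: The lower bound in Theorem 4.1

We first construct a spectrum for quadratic polynomials. It is a sawtooth whose teeth are exponential curves. For an integer $\ell\ge1$, let $D=\ell2^{\ell+1}$ and

$$w_{n,a}=2\ell n+a+\mathrm i\,2^{a-\ell},\qquad0\le n<2^\ell,\quad0\le a<\ell,$$

with $n,a$ integers. There are $\ell2^\ell$ points. Their moduli and mutual distances are at most $D$.

Fix a target $w_{n_0,a_0}$, and for any other point write $\zeta=w_{n,a}-w_{n_0,a_0}=X+\mathrm iY$. Since $|X|\ge1$ and $|Y|\le1/2$,
$$\operatorname{Re}\zeta^2\ge\tfrac34X^2,\qquad|\zeta|^2\le\tfrac54X^2 .$$
Put $b=\frac\ell5\left(\frac34+\mathrm i\,2^{\ell-a_0}\right)$. Then $|b|\le D/5$ and
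$$\operatorname{Re}(b\zeta)=\frac\ell5\left(\frac34X+1-2^{a-a_0}\right).$$

If $n=n_0$, then $X=a-a_0$. The concave function $\frac34X+1-2^X$ vanishes at $0$ and equals $-1/4$ at $\pm1$, so $\operatorname{Re}(b\zeta)\le-\ell/20$. If $n\ne n_0$, then $|X|\ge\ell+1\ge2$, so $\operatorname{Re}(b\zeta)\le\ell|X|/4\le X^2/4$. In both cases,

$$\operatorname{Re}(b\zeta-\zeta^2)\le-\frac\ell{20}-\frac{X^2}4 .$$

Also $|b\zeta-\zeta^2|^2\le(6D/5)^2|\zeta|^2\le2D^2X^2$. The polynomial
$$q=1+\frac{b\zeta-\zeta^2}{4D^2}$$
equals one at the target, and at every other point it satisfies
$$|q|^2\le1-\frac\ell{40D^2}-\frac{X^2}{8D^2}+\frac{X^2}{8D^2}.$$
Hence $|q|\le1-\tau_\ell$ there, where
$$\tau_\ell=\frac\ell{80D^2}=\frac1{320\,\ell\,4^\ell}.$$

After division by $D$ the points lie in the unit disk, and in the new variable $q$ has leading coefficient $-1/4$. We may therefore apply Lemma 3.3 with $k=2$, $\delta=1-\tau_\ell$ and $L=\lfloor(m-1)/2\rfloor\ge m/4$. It gives
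$$M_m(1-\tau)\ge\tfrac14\,m\,\ell\,2^\ell\qquad\text{whenever }0<\tau<\tau_\ell .$$

If $\tau<\tau_1$, take the largest $\ell$ with $\tau<\tau_\ell$. Then $\psi(\tau)\le\psi(\tau_{\ell+1})\le C\ell2^\ell$, and the lower bound in (4.1) follows. If $\tau\ge\tau_1$, it follows from $M_m(1-\tau)\ge m$. □
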